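# Size, depth, and minimax risk of geodesic covariance families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Musolas, Smith, and Marzouk build covariance families by joining anchor matrices with geodesics along a binary tree. One expects a family with few parameters to regularize a sample covariance matrix. We show that this can fail completely. We construct an unbalanced family, with $O(n\log(1/\delta))$ parameters and uniformly well-conditioned anchors, that approximates the logarithm of every $n\times n$ covariance matrix to relative Frobenius error $\delta$. We then determine the extent of this phenomenon when the parameters, the intermediate matrices, and their inverses are bounded. In that setting, order $n$ parameters are necessary. For $p$ parameters, depth $h$ at least a constant times $\log q$, and $q\ge n$ Gaussian samples, the worst-case minimax risk in squared natural distance has order $\min\{ph,n^2\}/q$. Thus unbalanced trees can have statistical dimension $p^2$, whereas balanced trees have statistical dimension at most $p$ times a logarithm.

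## 1. Introduction

Estimating a covariance matrix from limited data calls for a model much smaller than the cone of all $n\times n$ positive-definite matrices. Musolas, Smith, and Marzouk [14] obtain such models from representative matrices, called anchors. Two anchors define a geodesic. With $p+1$ anchors, geodesics are nested along a binary tree, which may be balanced, unbalanced, or mixed, and each geodesic contributes one real parameter. The estimate is the *natural projection*: the member of the family nearest to the sample covariance matrix.

For $p=1$, the authors of [14] prove that this estimate is unique, and that it is consistent when the family contains the truth. With $n=20$, they observe errors that are 11.8 times smaller than those of the sample covariance for $p=1$, and 6.5 times smaller for $p=2$. Counting dimensions suggests a general theory behind these results. A $p$-parameter family should be estimable from $q$ samples with squared error about $p/q$, and about $n^2$ parameters should be needed to come close to every matrix.

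We show that both expectations are false, and we determine by how much they fail for families with bounded parameters and well-conditioned intermediate matrices. The relevant quantity is the number of parameters multiplied by the depth of the tree.

We know of no earlier approximation or minimax rates for these multi-parameter families. The low-rank sequel [13] leaves aside the statistical properties of its estimators. Minimax rates for unstructured covariance matrices are given in [12], and the expressivity of a different class of networks on positive-definite matrices is studied in [15].

The closest ideas come from neural networks. There, quadratic VC dimension is due to Koiran and Sontag [10], and *bit extraction* gives capacity proportional to size times depth [2, 3] and unexpectedly fast approximation [18]. Storing data in the initial condition of a chaotic map is also familiar; see, e.g., [7]. We borrow this idea, but those constructions do not apply directly. In a geodesic family the anchors are fixed, each node has a single scalar parameter that acts on the whole matrix, and there is no working memory outside that matrix. We create a topological horseshoe (cf. [9]) from geodesics, record its orbits in infinitesimal perturbations, and erase the orbits by running the computation backwards, as in [4].

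Our contributions are: (1) an unbalanced family with $O(n)$ parameters that approximates the whole cone to fixed relative accuracy; (2) matching bounds on size versus depth, for depths from logarithmic up to $n$; and (3) the worst-case minimax risk, for depths at least logarithmic in $q$. The optimality statements require the boundedness condition of Definition 2.2. Our examples use specially designed anchors and unspecified absolute constants. They limit what can be proved for general anchors, and they do not contradict the experiments of [14].

Section 2 fixes notation, and Section 3 states the results. Section 4 contains the construction, Section 5 proves the theorems, and Section 6 concludes. Routine estimates are collected in Appendix A.

## 2. Tools for the analysis of geodesic families

We first recall the geometry of the cone, and then define the families and the two problems that we study.

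### 2.1. Geodesics and natural distance

Let $\mathbf S(n)$ and $\mathbf S_+(n)$ denote the real symmetric and the positive-definite $n\times n$ matrices. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of the absolute values of the entries. The symbol $\lesssim$ hides an absolute constant, and $\lesssim_K$ hides a constant depending only on $K$. Set
$$\mathcal B_K=\{A\in\mathbf S_+(n):K^{-1}I\preceq A\preceq KI\}.$$
The natural distance and its geodesics are
$$d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F,\qquad \varphi_{A\to B}(t)=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}.$$

We use the following standard facts [5, Chapters 4 and 6]. The set $\mathcal B_K$ contains the geodesic segment between any two of its points. Moreover,
$$\|\log A-\log B\|_F\le d(A,B),\tag{2.1}$$
with equality for commuting matrices, and for $0\le t\le1$,
$$d\big(\varphi_{A\to B}(t),\varphi_{A'\to B'}(t)\big)\le(1-t)\,d(A,A')+t\,d(B,B').\tag{2.2}$$

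Measuring the length of a straight segment, and bounding the derivative of the exponential, gives
$$d(A,B)\le K\|A-B\|_F\le K^2\|\log A-\log B\|_F\qquad(A,B\in\mathcal B_K).\tag{2.3}$$
If only $B$ lies in $\mathcal B_K$, we still have
$$d(A,B)\le(1+K^2)\|\log A-\log B\|_F.\tag{2.4}$$
To see this, clip the eigenvalues of $A$ to $[K^{-1},K]$ to obtain $A'$. Then $\log A'$ is the Frobenius projection of $\log A$ onto a convex set containing $\log B$. It is therefore within $\|\log A-\log B\|_F$ of both logarithms. Apply the equality case of (2.1) to $A,A'$, and (2.3) to $A',B$.

### 2.2. Covariance functions on trees

**Definition 2.1 (Geodesic covariance function, following [14, Section 5]).** Take a rooted binary tree with $p$ internal nodes, and place an anchor in $\mathbf S_+(n)$ at each of its $p+1$ leaves. Anchors may repeat. Given $t\in\mathbb R^p$, internal node $j$ takes the value $\varphi_{A\to B}(t_j)$, where $A$ and $B$ are the values of its two inputs. The value at the root is $\varphi(t)$, and the image of $\varphi$ is the *family*. The *depth* $h$ is the largest number of internal nodes on a path from a leaf to the root.

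The unbalanced function $\varphi_{A_1\to\cdots\to A_{p+1}}$ joins one new anchor at a time and has $h=p$. A balanced function has $h=\log_2(p+1)$.

**Definition 2.2 (Regular parameters).** A vector $t\in[-K,K]^p$ is *$K$-regular* if the values of all nodes, including the leaves, lie in $\mathcal B_K$. We write $\mathcal F_K(\varphi)$ for the set of matrices $\varphi(t)$ with $K$-regular $t$.

### 2.3. Approximation and estimation

We call $\mathcal F\subset\mathbf S_+(n)$ *$\delta$-dense* if every $C$ with $d(I,C)\le1$ is within distance $\delta$ of a member of $\mathcal F$.

**Problem 2.3 (Approximation).** Given $h$, how many parameters are needed for $\mathcal F_K(\varphi)$ to be $\delta$-dense?

For $q$ independent observations from $N(0,A)$, define
$$\operatorname{Risk}_q(\mathcal F)=\inf_{\widehat A}\sup_{A\in\mathcal F}\mathbb E_A\,d(\widehat A,A)^2.$$
The infimum is over all estimators. Lower bounds therefore apply to natural projection, maximum likelihood, and I-projection alike.

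**Problem 2.4 (Estimation).** Given $p$ and $h$, how large can $\operatorname{Risk}_q(\mathcal F_K(\varphi))$ be?

## 3. Expressiveness and risk of multi-parameter families

In this section, $K_0$ and $c_0$ are sufficiently large absolute constants. The three theorems are proved in Section 5.

**Theorem 3.1 (A linear number of parameters suffices).** Let $n\ge4$ and $0<\delta\le1/2$. There is an unbalanced covariance function $\varphi$, with anchors in $\mathcal B_{K_0}$ and $p\lesssim n\log(1/\delta)$ parameters, such that for every $C\in\mathbf S_+(n)$ some $t\in\mathbb R^p$ satisfies
$$\|\log\varphi(t)-\log C\|_F\le\delta\,\|\log C\|_F.\tag{3.1}$$
If $d(I,C)\le1$, then $t$ can be taken $K_0$-regular.

The effect is due to curvature. With log-Euclidean geodesics, $\log\varphi(t)$ would stay in an affine space of dimension at most $p$, and (3.1) would force $p\ge n(n+1)/2$.

As in [14], let $b'=d(\widehat C,A)$ and $b=d(A^*,A)$, where $A$ is the true covariance, $\widehat C$ is the sample covariance, and $A^*$ is its natural projection. The quotient $b'/b$ is the *regularization ratio*.

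**Corollary 3.2 (Failure of regularization).** Take the family of Theorem 3.1, suppose that $\widehat C\in\mathcal B_K$, and put $\delta'=(1+K^2)\delta$. Then
$$b\ge b'-\delta'\sqrt n\log K\quad\text{for every }A,\qquad b\ge(1-\delta')\,b'\quad\text{if }A=I.$$
If the nearest point is not attained, these bounds hold for the lower limit along any minimizing sequence.

*Proof.* By (3.1) and (2.4), the distance from $\widehat C$ to the family is at most $\delta' d(I,\widehat C)\le\delta'\sqrt n\log K$. Apply the triangle inequality. ∎

For example, take Gaussian data with $n\to\infty$ and $q/n$ tending to a finite limit greater than one, and let $A$ and $A^{-1}$ stay bounded. By the Marčenko–Pastur law and convergence of the extreme eigenvalues [19], $\widehat C$ lies in a fixed $\mathcal B_K$ with probability tending to one, and $b'/\sqrt n$ has a positive limit. Hence, for each $\epsilon>0$, a family with $O(n)$ parameters has regularization ratio at most $1+\epsilon$ with probability tending to one.

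The next result shows that the order $n$ in Theorem 3.1 is optimal for regular parameters.

**Theorem 3.3 (Size versus depth).** Let $n\ge4$, $0<\delta\le1/2$, and $K\ge K_0$.

(a) If $\varphi$ has $p$ parameters and depth $h$, and $\mathcal F_K(\varphi)$ is $\delta$-dense, then
$$p\,\big(h+\log(n/\delta)\big)\gtrsim_K n^2\log(1/\delta).$$
In particular, $p\gtrsim_K n$ for every tree, and $p\gtrsim_K n^2/\log n$ for balanced trees.

(b) If $c_0\log(n/\delta)\le h\le n$, there is a $\varphi$ of depth at most $h$, with $p\lesssim n^2\log(1/\delta)/h$, for which $\mathcal F_K(\varphi)$ is $\delta$-dense.

In the range of (b), the answer to Problem 2.3 therefore has order $n^2\log(1/\delta)/h$.

**Theorem 3.4 (Worst-case minimax risk).** Let $q\ge n\ge32$ and $K\ge K_0$.

(a) Every $\varphi$ with $p$ parameters, depth $h$, and anchors in $\mathcal B_K$ satisfies
$$\operatorname{Risk}_q(\mathcal F_K(\varphi))\lesssim_K\frac{\min\{p(h+\log q),\,n^2\}}q,\qquad \operatorname{Risk}_q\big(\varphi([0,1]^p)\big)\lesssim_K\frac{p\log(pq)}q.$$

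(b) If $c_0\log n\le h\le p$, there is a $\varphi$, independent of $q$, with at most $p$ parameters and depth at most $h$, such that
$$\operatorname{Risk}_q(\mathcal F_K(\varphi))\gtrsim\frac{\min\{ph,\,n^2\}}q.$$
When $h=p$, this $\varphi$ is unbalanced.

The bounds match for $h\ge c_0\log q$. They separate the two tree shapes proposed in [14]. With regular parameters, the risk of a balanced family is $\lesssim_K p\log(pq)/q$. The risk of an unbalanced family can reach order $\min\{p,n\}^2/q$ once $p\ge c_0\log n$.

## 4. Construction of the families

Appending an anchor $A$ with parameter $t$ to a covariance function applies the map
$$D_{A,\lambda}(X)=\varphi_{X\to A}(t)=A^{1/2}(A^{-1/2}XA^{-1/2})^{\lambda}A^{1/2},\qquad\lambda=1-t.$$
We call this map a *step* with *factor* $\lambda$. Note that $D_{A,\lambda}\circ D_{A,\mu}=D_{A,\lambda\mu}$ and $D_{I,\lambda}(X)=X^\lambda$. Factors in $[1/2,2]$ correspond to parameters in $[-1,1/2]$.

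### 4.1. A horseshoe made of geodesics

Let $\mathbb H$ be the set of matrices in $\mathbf S_+(2)$ with determinant one. We identify $(u,w)\in\mathbb R^2$ with $\exp(u\sigma_1+w\sigma_2)\in\mathbb H$, where
$$\sigma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Steps with anchors in $\mathbb H$ preserve $\mathbb H$.

**Lemma 4.1 (Prescribed itineraries).** There are numbers $0<u_0<u_1$ and a finite composition $F$ of steps with the following properties. Its anchors lie in $\mathbb H$, and its factors lie in $[1/2,2]$ and have product one. Put
$$\Omega_\pm=\{(u,w):u_0\le\pm u\le u_1,\ |w|\le1\}.$$
For every finite sequence of signs $\varepsilon_0,\dots,\varepsilon_{l-1}$, some $\theta\in[-u_1,u_1]$ satisfies $F^r(\theta,0)\in\Omega_{\varepsilon_r}$ for all $0\le r<l$.

*Proof.* Let $\mathcal G$ be the group of compositions of steps with anchors in $\mathbb H$ and positive factors of product one. Its closure $\overline{\mathcal G}$, for uniform convergence on compact sets, is closed under composition.

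*Linear maps.* For $a\in\mathbb R$, consider
$$\Psi=D_{I,4}\circ D_{\exp(-a\sigma_1),1/2}\circ D_{\exp(2a\sigma_1),1/2}\in\mathcal G.$$
It fixes the axis $w=0$ pointwise. For diagonal $A,X\in\mathbb H$, the differential of $D_{A,1/2}$ at $X$ sends $\sigma_2$ to $\sigma_2/\operatorname{tr}\big((A^{-1}X)^{1/2}\big)$. Starting from $I$, this trace equals $2\cosh a$ in each of the first two steps. The differential of $\Psi$ at the origin is therefore $\operatorname{diag}(1,\cosh^{-2}a)$.

As $\mu\downarrow0$, the maps $D_{I,1/\mu}\circ\Psi^{\pm1}\circ D_{I,\mu}$ converge locally uniformly to this linear map and to its inverse. Thus $\overline{\mathcal G}$ contains $\operatorname{diag}(1,\rho)$ for all $\rho>0$, and hence also for $\rho=0$. Conjugating all anchors by a rotation rotates the $(u,w)$-plane through twice the angle. So $\overline{\mathcal G}$ contains stretches along, and orthogonal projections onto, every line through the origin.

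Project successively onto the $w$-axis, the diagonal, and the $u$-axis, and then stretch. This shows that $(u,w)\mapsto(\alpha w,0)$ belongs to $\overline{\mathcal G}$ for every $\alpha>0$.

*A fold.* Put $G_A=D_{I,2}\circ D_{A,1/2}\in\mathcal G$. For $A=\exp(\beta\sigma_1)$, it sends $(u,0)$ to $(u+\beta,0)$. For $A=\exp\sigma_2$, let $g(u)$ be the second coordinate of $G_A(u,0)$. Conjugation by $\sigma_2$ shows that $g$ is even.

By the Cayley–Hamilton theorem, the midpoint of $X,A\in\mathbb H$ is a positive multiple of $X+A$. Hence the vector $G_A(u,0)$ is a positive multiple of $(\sinh u,\sinh1)$. Its length is at most $|u|+1$ by (2.2). It follows that $g(u)>0$ and that $g(u)\to0$ as $u\to\infty$.

Choose $0<u_0<u_1$ with $g(u_0)>g(u_1)$. Then choose $\alpha>0$ and $\beta$ so that
$$\alpha g(u_0)+\beta=u_1+1,\qquad\alpha g(u_1)+\beta=-u_1-1.$$
The map $F_0(u,w)=(\alpha g(u)+\beta,0)$ is a composition of the maps above, so it lies in $\overline{\mathcal G}$. Choose $F\in\mathcal G$ that differs from $F_0$ by at most one in each coordinate on $\Omega=[-u_1,u_1]\times[-1,1]$. Splitting each step into equal steps puts all factors in $[1/2,2]$.

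*Itineraries.* Call a path in $\Omega$ *crossing* if it joins the two vertical sides. For either sign $\varepsilon$, a crossing path has a subpath in $\Omega_\varepsilon$ joining $u=\varepsilon u_0$ to $u=\varepsilon u_1$. The image of this subpath under $F$ lies in $|w|\le1$ and joins $u\ge u_1$ to $u\le-u_1$. A further subpath therefore has a crossing image. Starting from $\theta\mapsto(\theta,0)$, induction gives nested nonempty intervals of values of $\theta$ with the required itinerary. ∎

### 4.2. Recording itineraries in a tangent vector

Let $K_1\ge3$ be an absolute constant, which is fixed in the proof of Lemma 4.3.

**Definition 4.2 (Chains and controls).** A *chain* of length $\ell$ is an unbalanced function $\chi=\varphi_{I\to B_1\to\cdots\to B_\ell}$ with anchors in $\mathcal B_{K_1}$. A *control* is a pair $(t,v)\in[-1,1/2]^\ell\times\mathbb R^\ell$ such that:

1. $t$ is $K_1$-regular;
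2. the composition of the steps $D_{B_j,1-t_j}$ is the identity map of $\mathbf S_+(n)$;
3. $v_j=0$ whenever $t_j\ne0$.

Its *speed* is $\|v\|_\infty$, and its *output* is $\frac{d}{d\eta}\chi(t+\eta v)\big|_{\eta=0}\in\mathbf S(n)$.

The zero control is always available. Chains and their controls can be concatenated, and by property 2 their outputs then add. The next lemma is the main step: a chain of length $O(l)$ controls up to $l^2$ signs independently.

**Lemma 4.3 (Writing a sign matrix).** There are absolute constants $0<c_1\le c_2$ with the following property. Let $1\le k\le l\le n/4$, let $x_1,\dots,x_k,y_1,\dots,y_l\in\mathbb R^n$ be orthonormal, and fix signs $\omega_{ij}$. There is a chain of length $\lesssim l$ that, for every $\varepsilon\in\{\pm1\}^{k\times l}$ and $\tau\in\mathbb R$, has a control of speed at most $|\tau|$ with output
$$\tau\sum_{i,j}\omega_{ij}\,\psi_{ij}(\varepsilon)\,(x_iy_j^\top+y_jx_i^\top),\qquad c_1\le\varepsilon_{ij}\psi_{ij}(\varepsilon)\le c_2.$$
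The numbers $\psi_{ij}(\varepsilon)$ do not depend on $\omega$ or $\tau$.

*Proof.* *A function that reads the sign.* The velocity of $\varphi_{X\to B}$ at $t=0$ is $X^{1/2}\log(X^{-1/2}BX^{-1/2})X^{1/2}$. For $X=\operatorname{diag}(x,1)$ and $B=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, denote its entries by $f_{11}(x)$, $f_{12}(x)$, and $f(x)=f_{22}(x)$. The resolvent formula for the logarithm gives
$$f(x)=\int_0^\infty\left(\frac1{1+z}-\frac1{2+z-(2+zx)^{-1}}\right)dz,$$
so $f$ is strictly increasing.

For $R=(u,w)\in\mathbb H$ with $\rho=\sqrt{u^2+w^2}>0$, apply $f$ to the eigenvalues of $R$ and define
$$\psi(R)=\operatorname{tr}\big(\sigma_1f(R)\big)=\frac{f(e^\rho)-f(e^{-\rho})}{\rho}\,u.$$
By compactness, $c_1\le\pm\psi\le c_2$ on $\Omega_\pm$ for some positive constants $c_1,c_2$. Also,
$$f(R)-\sigma_2f(R)\sigma_2=\psi(R)\,\sigma_1.\tag{4.1}$$

*The chain.* Since $3k+l\le n$, we can choose mutually orthogonal planes $\mathcal R_1,\dots,\mathcal R_k$ that are orthogonal to all $x_i$ and $y_j$. Identify each isometrically with $\mathbb R^2$, and let $\mathcal R$ be their sum. For $0\le r<l$, let $j(i,r)\in\{1,\dots,l\}$ be congruent to $i+r$ modulo $l$. By Lemma 4.1, there are numbers $\theta_i$ such that
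$$R_{i,r}:=F^r(\theta_i,0)\in\Omega_{\varepsilon_{i,j(i,r)}}\qquad\text{for all }0\le r<l.$$
The chain has three parts.

1. *Loading.* For each $i$, take one step whose anchor is $\exp(2u_1\sigma_1)$ on $\mathcal R_i$ and the identity elsewhere, with factor $\lambda_i=(1+\theta_i/(2u_1))^{-1}\in[2/3,2]$. Follow it with $D_{I,1/\lambda_i}$. All these matrices commute, so the pair adds $\theta_i\sigma_1$ to the logarithm on $\mathcal R_i$ and changes nothing else.
2. *Rounds.* For $r=0,\dots,l-1$, take four *reading steps* with parameter $0$, whose anchors are specified below. Then apply $F$ on all the planes at once, replacing each anchor $A$ of $F$ by $A\oplus\cdots\oplus A\oplus I_{\mathcal R^\perp}$.
3. *Erasing.* Undo all the non-reading steps in reverse order, using reciprocal factors.

The length is $\lesssim l$, and the composition is the identity. At the reading steps of round $r$, the current matrix is $\bigoplus_iR_{i,r}\oplus I_{\mathcal R^\perp}$. Since $F$ is fixed and $\Omega_\pm$ are compact, the $2\times2$ blocks of all intermediate matrices and non-reading anchors lie in a fixed compact subset of $\mathbb H$. This fixes $K_1$.

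*The reading steps.* Fix $r$, and write $z_i=\omega_{ij}y_j$ with $j=j(i,r)$. The planes $\mathcal M_i=\operatorname{span}(x_i,z_i)$ are mutually orthogonal and lie in $\mathcal R^\perp$. Given isometries $O_i:\mathcal R_i\to\mathcal M_i$, let $B(O)\in\mathcal B_3$ equal
$$\begin{pmatrix}2I&O_i^\top\\O_i&2I\end{pmatrix}$$
on each $\mathcal R_i\oplus\mathcal M_i$, and the identity elsewhere. Diagonalizing $R=R_{i,r}$ shows that the velocity toward $B(O)$ is
$$\begin{pmatrix}f_{11}(R)&f_{12}(R)\,O_i^\top\\O_if_{12}(R)&O_if(R)\,O_i^\top\end{pmatrix}$$
on $\mathcal R_i\oplus\mathcal M_i$, and zero elsewhere.

Let $O_i$ have columns $(x_i+z_i)/\sqrt2$ and $(x_i-z_i)/\sqrt2$. Use the four anchors
$$B(O),\quad B(-O),\quad B(O\sigma_2),\quad B(-O\sigma_2),$$
with $v$-coordinates $\tau/2,\ \tau/2,\ -\tau/2,\ -\tau/2$. Set $v=0$ at all non-reading steps. No anchor of the chain depends on $\varepsilon$ or $\tau$.

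In the weighted sum of the four velocities, the terms with $f_{11}$ and $f_{12}$ cancel. By (4.1), what remains is
$$Z_r=\tau\sum_i\psi(R_{i,r})\,O_i\sigma_1O_i^\top=\tau\sum_i\psi(R_{i,r})\,(x_iz_i^\top+z_ix_i^\top).$$

*Transport to the end of the chain.* The matrix $Z_r$ is supported on $\mathcal R^\perp$. Later reading steps are identity maps. Every other later step acts on the $\mathcal R^\perp$ block of a block-diagonal matrix by $X\mapsto X^\lambda$. That block equals $I$, so the differential of the step multiplies $Z_r$ by $\lambda$.

These later steps consist of whole copies of $F$ and $F^{-1}$ and of reversed loading pairs. Their factors thus have product one. The output is therefore $\sum_rZ_r$, which has the stated form with $\psi_{i,j(i,r)}(\varepsilon)=\psi(R_{i,r})$. ∎

### 4.3. From signs to arbitrary symmetric matrices

Lemma 4.3 gives little control over magnitudes. We remove this defect with Kashin's theorem [8], [1, Lecture 4]: there is an absolute $\kappa>0$ such that, for each $k$, some orthogonal $k\times k$ matrix $U_k$ satisfies
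$$\|x\|_1+\|U_kx\|_1\ge\kappa\sqrt k\,\|x\|_2\qquad\text{for all }x\in\mathbb R^k.$$
The iteration below is in the spirit of [11]. For orthogonal subspaces $V,W\subset\mathbb R^n$, put
$$\mathbf S(V,W)=\operatorname{span}\{xy^\top+yx^\top:x\in V,\ y\in W\}.$$
A *total output* of a collection of chains is a sum of outputs, one from each chain. Its speed is the largest speed used.

**Lemma 4.4 (Off-diagonal blocks).** Let $V\perp W$ have dimensions at most $m\le n/4$, and let $0<\delta\le1/2$. There are $\lesssim\log(1/\delta)$ chains, each of length $\lesssim m$, such that every $Y\in\mathbf S(V,W)$ admits a total output $Z\in\mathbf S(V,W)$ of speed $\lesssim\|Y\|_F$ with $\|Y-Z\|_F\le\delta\|Y\|_F$.

*Proof.* Let the dimensions be $k\le l$. In orthonormal bases, represent $Y\ne0$ by its $k\times l$ block $G$. Let $P$ range over $\{I,U_k\}$ and $Q$ over $\{I,U_l\}$. Apply Kashin's inequality to the rows, then Minkowski's inequality, then Kashin's inequality to the columns:
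$$\sum_{P,Q}\|PGQ^\top\|_1\ge\kappa\sqrt l\sum_{P,i}\|(PG)_{i\cdot}\|_2\ge\kappa\sqrt l\,\Big(\sum_j\Big(\sum_P\|PG_{\cdot j}\|_1\Big)^2\Big)^{1/2}\ge\kappa^2\sqrt{kl}\,\|G\|_F.$$
Thus, in one of four fixed pairs of bases, the block $G'$ of $Y$ satisfies $\|G'\|_1\ge\frac14\kappa^2\sqrt{kl}\,\|G'\|_F$.

Take the chain of Lemma 4.3, with $\omega\equiv1$, for each of the four pairs. Use the chain of the good pair, with $\varepsilon$ matching the signs of $G'$, and give the other three the zero control. The matrix $\psi=(\psi_{ij}(\varepsilon))$ satisfies
$$\langle\psi,G'\rangle\ge c_1\|G'\|_1\ge\gamma\,\|\psi\|_F\|G'\|_F,\qquad\gamma=\frac{c_1\kappa^2}{4c_2}.$$
With $\tau=\langle\psi,G'\rangle/\|\psi\|_F^2\le\|Y\|_F/c_1$, subtracting the output multiplies the norm of $Y$ by at most $\sqrt{1-\gamma^2}$. Repeat on the residual $\lesssim\log(1/\delta)$ times, using fresh copies of the four chains. ∎

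**Lemma 4.5 (All symmetric matrices).** Let $m$ be an integer with $1\le m\le n/4$, and let $0<\delta\le1/2$. There is a collection of chains, each of length $\lesssim m$ and of total length $\lesssim(n^2/m)\log(1/\delta)$, such that every $Y\in\mathbf S(n)$ admits a total output $Z$ of speed $\lesssim\sqrt n\,\|Y\|_F$ with $\|Y-Z\|_F\le\delta\|Y\|_F$.

*Proof.* Split the coordinates into $\lceil n/m\rceil$ groups of size at most $m$. It suffices to approximate each block of $Y$ to relative accuracy $\delta$, with the error supported in that block. Lemma 4.4 handles the off-diagonal blocks within the stated total length.

Consider a diagonal block $Y_0$, supported on a subspace $V_0$. Fix orthogonal splittings $V_j=V_{j+1}\oplus W_j$ with $\dim W_j=\lfloor\frac12\dim V_j\rfloor$, until $\dim V_J=1$. Then $J\le\lceil\log_2m\rceil$ and $\dim V_j\le2^{1-j}m$. Fix also isometric embeddings $T_j:W_j\to V_{j+1}$.

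Suppose that $Y_j$ is supported on $V_j$, with diagonal blocks $P$ on $V_{j+1}$ and $Q$ on $W_j$. Write
$$Y_j=(Y_j-P-Q)+(Q-T_jQT_j^\top)+(P+T_jQT_j^\top).$$
Each term has Frobenius norm at most $\sqrt2\,\|Y_j\|_F$. The last term is supported on $V_{j+1}$, and we call it $Y_{j+1}$. The first term belongs to $\mathbf S(V_{j+1},W_j)$. The second belongs to $\mathbf S(W_j^+,W_j^-)$, where $W_j^\pm=\{x\pm T_jx:x\in W_j\}$ are orthogonal subspaces. Indeed, for $y=T_jx$,
$$2(xx^\top-yy^\top)=(x+y)(x-y)^\top+(x-y)(x+y)^\top.$$

Approximate the first two terms by Lemma 4.4, with accuracy $2^{-j-4}\delta$. The accumulated error is at most
$$\sum_{j\ge0}2\cdot2^{(j+1)/2}\,2^{-j-4}\,\delta\|Y_0\|_F\le\delta\|Y_0\|_F.$$
The total length is $\lesssim\sum_j2^{-j}m\,(j+\log(1/\delta))\lesssim m\log(1/\delta)$.

Finally, $Y_J$ is a multiple of $xx^\top$, where $x$ is a unit vector spanning $V_J$. It is an exact output of the chain of length one with anchor $\exp(xx^\top)$. All speeds are $\lesssim2^{J/2}\|Y_0\|_F\lesssim\sqrt n\,\|Y\|_F$. ∎

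### 4.4. From tangent vectors to members of a family

Outputs are infinitesimal. We now magnify them by repeated squaring. Set $K_0=\max\{2K_1,e^3\}$.

**Lemma 4.6 (Realization).** Take $M$ chains, each of length at most $\ell$ and of total length $\ell_{\rm tot}$, and let $\Gamma\ge2$. There is a covariance function $\varphi$, with anchors in $\mathcal B_{K_1}$, which is unbalanced if $M=1$ and satisfies
$$p\lesssim\ell_{\rm tot}+\log(nM\Gamma),\qquad h\lesssim\ell+\log(nM\Gamma).$$
For every total output $Z$ with $\|Z\|\le2$ and speed at most $\nu\le\Gamma$, some $K_0$-regular $t\in[-1,1/2]^p$ satisfies
$$\|\log\varphi(t)-Z\|_F\le\nu/\Gamma.$$

*Proof.* Let $h_1=\lceil\log_2M\rceil$. In a balanced tree of depth $h_1$, replace $M$ leaves by the chains, and put $I$ at the remaining leaves. The resulting function $\chi$ has depth at most $h_0=\ell+h_1$.

Combine the given controls into $(t^0,v)$, setting $t_j^0=1/2$ and $v_j=0$ at the joining nodes. The differential of the midpoint map at $(I,I)$ is the average. Hence $\chi(t^0)=I$, and the derivative of $\chi(t^0+\eta v)$ at $\eta=0$ is $2^{-h_1}Z$.

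Let $L=L(2K_1)\ge2$ be the constant of Lemma A.1. Let $X(\eta)$ be the value of a node whose subtree has depth $j$. As long as $t^0+\eta v$ is $2K_1$-regular, the chain rule and induction on $j$ give
$$\|X'\|\le L^j\nu,\qquad\|X''\|\le L\cdot L^{2j-2}\nu^2+L\,(L^{j-1}\nu)^2\le L^{2j}\nu^2.$$
Suppose that $0\le\eta\le(4K_1\Gamma L^{h_0})^{-1}$. The parameters stay in $[-1,1/2]$ by property 3 of a control. The first bound keeps every node within $1/(4K_1)$ of its initial value, so by continuity no node reaches the boundary of $\mathcal B_{2K_1}$. Taylor's theorem, together with $\|\log(I+E)-E\|\le\|E\|^2$ for $\|E\|\le1/2$, yields
$$\|\log\chi(t^0+\eta v)-\eta\,2^{-h_1}Z\|\le2\eta^2\nu^2L^{2h_0}.$$

Let $s$ be the least integer with $2^s\ge4K_1\sqrt n\,\Gamma^2\,4^{h_1}L^{2h_0}$. Then $s\lesssim\ell+\log(nM\Gamma)$, and $\eta=2^{h_1-s}$ is admissible. Obtain $\varphi$ by appending $s$ anchors equal to $I$. With parameter $-1$, each of these steps squares the matrix. Therefore
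$$\|\log\varphi(t)-Z\|\le2^{1-s}\,4^{h_1}\nu^2L^{2h_0}\le\frac{\nu}{\sqrt n\,\Gamma}.$$
This gives the Frobenius bound. During the squarings, all logarithms have spectral norm at most $\|Z\|+1\le3$, so $t$ is $K_0$-regular. ∎

## 5. Proofs of the main results

*Proof of Theorem 3.1.* Apply Lemma 4.5 with $m=\lfloor n/4\rfloor$ and accuracy $\delta/2$, and concatenate the chains. The result has length $\lesssim n\log(1/\delta)$. The speeds are at most $\nu=c\sqrt n\,\|Y\|_F$, for an absolute $c\ge1$. Apply Lemma 4.6 with $M=1$ and $\Gamma=2c\sqrt n/\delta$.

If $Y=\log C$ has $\|Y\|_F\le1$, the two errors sum to at most $\delta\|Y\|_F$, and the parameter vector is $K_0$-regular. Append one last anchor $I$, and give it parameter $0$ in this case. If $\|Y\|_F>1$, first approximate $Y/\|Y\|_F$, and then give the last step the factor $\|Y\|_F$. ∎

*Proof of Theorem 3.3.* (a) Take a $\delta/2$-net of $\mathcal F_K(\varphi)$. By (2.1), the Frobenius balls of radius $3\delta/2$ about the logarithms of its points cover the unit ball of $\mathbf S(n)$. Comparing volumes, the net has at least $(2/(3\delta))^{n(n+1)/2}$ points. Lemma A.2 now gives the displayed bound.

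The two consequences follow from $\log(1/\delta)/\log(n/\delta)\gtrsim1/\log n$, using $h\le p$ in general and $h=\log_2(p+1)$ for balanced trees.

(b) Apply Lemma 4.5 with $m=\lfloor h/c_3\rfloor$ and accuracy $\delta/18$, where $c_3\ge4$ is a large absolute constant. Without concatenating the chains, apply Lemma 4.6 with $\Gamma=18c\sqrt n/\delta$. The number of chains satisfies $\log M\lesssim\log(n/\delta)$.

The depth is $\lesssim m+\log(n/\delta)\le h/c_3+h/c_0$. If $c_3$, and then $c_0$, are large enough, we have $m\ge1$ and the depth is at most $h$. The number of parameters is $\lesssim n^2\log(1/\delta)/h$. For $d(I,C)\le1$, the error in the logarithm is at most $\delta/9$. Since $C\in\mathcal B_e$ and $1+e^2<9$, inequality (2.4) completes the proof. ∎

*Proof of Theorem 3.4.* Part (a) follows from Lemmas A.2 and A.3.

For (b), let $c_3$ be a large absolute constant, and set
$$m=\lfloor n/4\rfloor,\quad k=\min\{m,\lfloor h/c_3\rfloor\},\quad M=\min\{\lfloor m/k\rfloor^2,\lfloor p/h\rfloor\},\quad N=Mk^2.$$
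For large $c_0$ we have $k\ge8$, and so $N\ge64$. If $M=\lfloor m/k\rfloor^2$, then $N\ge m^2/4$. Otherwise $k<m$, and $N\gtrsim ph$. In either case, $N\gtrsim\min\{ph,n^2\}$.

*A packing of tangent vectors.* Inside one off-diagonal $m\times m$ block, choose $M$ disjoint $k\times k$ blocks. Take the chain of Lemma 4.3 for each. For every $\varepsilon\in\{\pm1\}^N$ and $\tau>0$, these chains have a total output $\tau Z_\varepsilon$ of speed at most $\tau$, with $\|Z_\varepsilon\|_F\le c_2\sqrt{2N}$.

The Varshamov–Gilbert bound [16, Lemma 2.9] gives at least $2^{N/8}$ sign vectors with pairwise Hamming distances at least $N/8$. Any two of them satisfy $\|Z_\varepsilon-Z_{\varepsilon'}\|_F\ge c_1\sqrt N$.

We use the fixed signs $\omega$ to control spectral norms. An $m\times m$ matrix with independent centered entries bounded by $c_2$ has norm $\lesssim\sqrt m$ with probability at least $1/2$ [17, Theorem 4.4.5]. This applies to each $Z_\varepsilon$ when $\omega$ is uniformly random, because $\psi(\varepsilon)$ does not depend on $\omega$. By averaging, there is one $\omega$ for which $\|Z_\varepsilon\|\lesssim\sqrt n$ holds for at least half of our sign vectors. Fix this $\omega$, and call the set of these vectors $\mathcal E$. Then $|\mathcal E|\ge2^{N/16}\ge16$.

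*A packing in the family.* Apply Lemma 4.6 with $\Gamma=\max\{2,4/c_1\}$. The depth is $\lesssim k+\log n$, and the number of parameters is $\lesssim M(k+\log n)$. For large $c_3$ and $c_0$, these are at most $h$ and $Mh\le p$, respectively. If $h=p$, then $M=1$ and the function is unbalanced.

Take $\tau=c_4/\sqrt q$, with $c_4$ a small absolute constant. Since $q\ge n$, we obtain matrices $A_\varepsilon=e^{Y_\varepsilon}\in\mathcal F_{K_0}(\varphi)$, for $\varepsilon\in\mathcal E$, with $\|Y_\varepsilon-\tau Z_\varepsilon\|_F\le c_1\tau/4$. Using (2.1), they satisfy
$$\|Y_\varepsilon\|\le1,\qquad\|Y_\varepsilon\|_F\le2c_2\tau\sqrt N,\qquad d(A_\varepsilon,A_{\varepsilon'})\ge\tfrac12c_1\tau\sqrt N\quad(\varepsilon\ne\varepsilon').$$

*Testing.* Since $e^y-1-y\le y^2$ for $|y|\le1$,
$$D_{KL}\big(N(0,A_\varepsilon)^{\otimes q}\,\big\|\,N(0,I)^{\otimes q}\big)=\frac q2\operatorname{tr}(e^{Y_\varepsilon}-I-Y_\varepsilon)\le2c_2^2c_4^2N\le\tfrac14\log|\mathcal E|$$
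for small $c_4$. By Fano's inequality, every test among these hypotheses has average error probability at least $1-\frac14-\log2/\log|\mathcal E|\ge\frac12$. Hence, for every estimator, there is an $\varepsilon$ under which its error is at least $c_1\tau\sqrt N/4$ with probability at least $1/2$. The risk is therefore $\gtrsim N/q$. ∎

**Remark 5.1 (Slight extrapolation suffices).** Let $0<\epsilon\le1$ and $J=\lceil1/\epsilon\rceil$. In the unbalanced example of Theorem 3.4(b), replace each step of factor $\lambda\in[1/2,2]$ by $J$ steps of factor $\lambda^{1/J}$. The new parameters lie in $[-\epsilon,\epsilon]$. They remain $K_0$-regular, since the new intermediate matrices lie on geodesic segments between old ones. Thus, when $\epsilon p/\log n$ is large enough, $\varphi([-\epsilon,\epsilon]^p)$ can have risk $\gtrsim\min\{\epsilon^2p^2,n^2\}/q$. For the same anchors, the risk on $\varphi([0,1]^p)$ is $\lesssim p\log(pq)/q$.

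## 6. Conclusions

The number of parameters does not measure how restrictive a geodesic covariance family is. An unbalanced tree with $O(n)$ well-conditioned anchors can approximate the whole cone to fixed relative accuracy, and natural projection onto it then removes almost no sampling error. For regular parameters and depth at least logarithmic in $q$, the worst-case statistical dimension is $\min\{ph,n^2\}$. Theorem 3.4(a) gives two ways to recover the rate $p/q$ up to a logarithm: use a balanced tree with regular parameters, or use bounded anchors and restrict all parameters to $[0,1]$.

Three questions remain open. For unbalanced trees, the dependence on $n$ in Theorem 3.1 is optimal under regularity, but we have not determined the optimal dependence on $\delta$. We do not know whether $o(n)$ parameters suffice without regularity. Finally, our upper bounds on the risk are attained by the estimators of Lemma A.3, and we have not determined when natural projection attains them.

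## Appendix A. Technical results

**Lemma A.1 (Dimension-free smoothness).** For each $K\ge2$ there is $L=L(K)\ge2$, independent of $n$, that bounds the first and second derivatives of $(A,B,t)\mapsto\varphi_{A\to B}(t)$ on $\mathcal B_K\times\mathcal B_K\times[-K,K]$. The input norm is $\max\{\|\dot A\|,\|\dot B\|,|\dot t|\}$, and the output norm is the spectral norm.

*Proof.* The map is composed of matrix products and of the power map $(X,\lambda)\mapsto X^\lambda$, evaluated at $X\in\mathcal B_{K^2}$ and $|\lambda|\le K$. Write
$$X^\lambda=\frac1{2\pi i}\oint z^\lambda(zI-X)^{-1}\,dz,$$
with a fixed contour in the right half-plane that surrounds $[K^{-2},K^2]$. On this contour, the resolvent is bounded in terms of $K$ alone. Differentiate twice under the integral. ∎

**Lemma A.2 (Covering numbers).** Let $K\ge2$ and $0<\epsilon\le1/2$, and let $\varphi$ have $p$ parameters, depth $h$, and anchors in $\mathcal B_K$. For the natural distance, $\mathcal F_K(\varphi)$ contains an $\epsilon$-net $\mathcal N$ with
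$$\log|\mathcal N|\lesssim_Kp\,\big(h+\log(n/\epsilon)\big).$$
The set $\varphi([0,1]^p)$ lies in $\mathcal B_K$ and contains an $\epsilon$-net with $\log|\mathcal N|\lesssim_Kp\log(pn/\epsilon)$.

*Proof.* The domain in Lemma A.1 is convex. For $K$-regular $t$ and $t'$, induction along the tree therefore gives $\|\varphi(t)-\varphi(t')\|\le L^h\|t-t'\|_\infty$. By (2.3),
$$d(\varphi(t),\varphi(t'))\le K\sqrt n\,L^h\|t-t'\|_\infty.$$
Partition $[-K,K]^p$ into cubes of side at most $\epsilon/(K\sqrt n\,L^h)$. Select one regular vector from each cube that contains one.

For $t,t'\in[0,1]^p$, all nodes lie in $\mathcal B_K$, whose diameter is at most $2\sqrt n\log K$. Induction with (2.2) gives
$$d(\varphi(t),\varphi(t'))\le2h\sqrt n\,(\log K)\,\|t-t'\|_\infty.$$
Use a grid again, together with $h\le p$. ∎

The last lemma is the classical net argument for estimation (cf. [6]).

**Lemma A.3 (Estimation on a net).** Let $q\ge n$, let $\mathcal F\subset\mathcal B_K$, and let $\mathcal N\subset\mathcal F$ be a finite $q^{-3}$-net. Then
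$$\operatorname{Risk}_q(\mathcal F)\lesssim_K\min\{1+\log|\mathcal N|,\,n^2\}/q.$$

*Proof.* Let $A_0,B\in\mathcal B_K$ have generalized eigenvalues $\lambda_i\in[K^{-2},K^2]$. The Hellinger affinity of the two Gaussian distributions is
$$\prod_i\cosh\big(\tfrac12\log\lambda_i\big)^{-1/2}\le e^{-c_Kd(A_0,B)^2}$$
for some $c_K>0$. Let $\widehat A$ maximize the likelihood over $\mathcal N$. For $A_0\in\mathcal N$, Markov's inequality for the square root of the likelihood ratio and a union bound give
$$\mathbb P_{A_0}\big(d(\widehat A,A_0)^2\ge x\big)\le|\mathcal N|\,e^{-c_Kqx}.$$
Integrating, $\mathbb E_{A_0}d(\widehat A,A_0)^2\le(1+\log|\mathcal N|)/(c_Kq)$.

For general $A\in\mathcal F$, choose $A_0\in\mathcal N$ within distance $q^{-3}$. The divergence between the two laws of the sample is $\lesssim_Kq^{-5}$. By Pinsker's inequality, their total variation distance is $\lesssim_Kq^{-5/2}$. The loss is at most $4n\log^2K$, so changing the law changes its expectation by $\lesssim_K1/q$. The triangle inequality now gives the first bound.

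For the second bound, project $\widehat C=q^{-1}\sum_iy_iy_i^\top$, where the $y_i$ are the observations, onto $\mathcal B_K$ in the Frobenius norm. By (2.3), the risk of this estimator is at most
$$K^2\,\mathbb E\|\widehat C-A\|_F^2=K^2\,\frac{\operatorname{tr}(A^2)+(\operatorname{tr}A)^2}q\le\frac{2K^4n^2}q.\qquad∎$$
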